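# Counting Exchanges: Optimal Regret for Online Inverse Optimization over Matroids and M-Convex Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

In online inverse linear optimization, a learner proposes a solution to each problem in a sequence and then sees the solution preferred by an expert who has a hidden linear utility over $d$ items. For M-convex feasible sets, which include matroids, Oki and Sakaue (2026) placed the minimax regret between $\Omega(d)$ and $O(d\log d)$. We show that it is $\Theta(d\log(2\min\{D,d\}))$, where $D$ bounds the difference between two solutions in any coordinate. It is therefore $\Theta(d\log d)$ in general and $\Theta(d)$ for matroids. The optimal matroid learner takes exponential time, and we obtain $O(d\log\log d)$ in polynomial time. We also give a polynomial-time learner whose proposals the expert can correct with $O(d\log^7 d)$ exchanges in total, for matroids of any rank and without a margin. For item utilities in $[0,1]$, this lowers the best known regret from $O(d^{3/2})$ to nearly linear. Finally, we show that expert errors add to the regret rather than multiply it.

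## Introduction

Consider a system that drafts solutions for an expert who faces a new combinatorial problem every day. The system does not know the expert's utility, but it sees the solution the expert finally adopts. Learning from such feedback is studied as coactive learning (Shivaswamy and Joachims 2012), online inverse optimization (Bärmann, Pokutta, and Schneider 2017) and contextual recommendation (Gollapudi et al. 2021).

When the utility vector and all solutions lie in the Euclidean unit ball, the optimal regret is now known to be $\Theta(\sqrt d)$ (Sakaue 2026; Gupta et al. 2026), following an $O(d)$ bound of Cai et al. (2026). Combinatorial problems fit this normalization poorly. If each solution consists of $m$ items with utilities in $[0,1]$, rescaling gives regret $O(d\sqrt m)$, which can be as large as $d^{3/2}$.

For example, suppose an engineer builds a spanning tree from whichever links are available that day, and corrects a proposed tree by exchanging one link at a time. A proposal can be poor because of one large error or because of many small ones. An analysis that extracts a single comparison from each failed round cannot tell these cases apart.

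Our starting point is the work of Goetschalckx, Fern, and Tadepalli (2014). They base coactive learning on local optimality, measure a mistake by the number of local steps needed to repair it, and make the learner's progress grow with that number. Their analysis requires every step to gain a fixed margin. We show that when the steps are exchanges, the principle works without a margin. A costly mistake contains many *disjoint* comparisons, and these can all be used at once.

The closest earlier work is by Oki and Sakaue (2026). They study M-convex sets under the assumption that no round has regret above one. They prove an $O(d\log d)$ upper bound and an $\Omega(d)$ lower bound, leaving a logarithmic gap. With $B$ corrupted rounds their bound is $O((B+1)d\log d)$. They also ask for a finite bound when corruption is measured by the expert's total suboptimality.

We close the gap and address both noise models. An elementary construction shows that their algorithm is optimal for general M-convex sets. Most of our work concerns matroids, where we remove the logarithm from the regret and give a nearly linear bound on the expert's total effort.

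## Problem Setup

There are $d\ge2$ items, and we write $h=\lceil\log_2 d\rceil$. A finite nonempty set $Y\subset\mathbb Z^d$ is *M-convex* (Murota 2003) if it satisfies the following exchange axiom. Whenever $y,z\in Y$ and $z_a>y_a$, there is an item $b$ with $z_b<y_b$ such that
$$y+e_a-e_b\in Y\quad\text{and}\quad z-e_a+e_b\in Y.$$
We call $e_a-e_b$ an *exchange*. It is *feasible at $y$* if $y+e_a-e_b\in Y$. The *width* of $Y$ is $\max_{y,z\in Y}\|y-z\|_\infty$. The M-convex subsets of $\{0,1\}^d$ are the sets of bases of matroids, and there we identify solutions with sets of items.

**Lemma 1.** *For $y,z\in Y$, the vector $z-y$ is a sum of exchanges $e_a-e_b$ that are feasible at $y$ and have $z_a>y_a$ and $z_b<y_b$. In particular, if no feasible exchange improves a linear function at $y$, then $y$ maximizes it.*

*Proof.* Apply the axiom, replace $z$ by $z-e_a+e_b$, and use induction on $\|z-y\|_1$. ∎

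The expert's utility is $U(y)=\langle w^*,y\rangle$, where $w^*\in\mathbb R^d$ is unknown and has distinct coordinates. In round $t$ the learner sees an M-convex set $Y_t$ of width at most $D$, for an integer $D\ge1$. It proposes $y_t\in Y_t$ and then sees the expert's solution $y'_t\in Y_t$. The sets may be chosen adaptively. We use the assumptions of Oki and Sakaue.

**Assumption 1 (Optimal Expert).** No feasible exchange improves $U$ at $y'_t$.

**Assumption 2 (Unit Spread).** $U(y)-U(z)\le1$ for all $t$ and all $y,z\in Y_t$.

The *regret* of round $t$ is $r_t=\max_{y\in Y_t}U(y)-U(y_t)$, and $R_T=\sum_{t\le T}r_t$. Its *cost* is $C_t=\operatorname{dist}(y_t,y'_t)$, where $\operatorname{dist}(y,z)=\frac12\|y-z\|_1$ is the number of exchanges needed to turn $y$ into $z$.

As in contextual recommendation, our learners may use $Y_t$ in any way when choosing $y_t$. The learner of Oki and Sakaue is in addition *proper*: it fixes a utility vector before seeing $Y_t$. Our lower bounds apply to both kinds.

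## Learning Algorithms

We describe three deterministic learners.

**Sketch Winnow (SKETCH).** Algorithm 1 is a multiplicative coactive update in the style of Littlestone (1988). Joshi et al. (2025) use such a rule to learn from demonstrations, and Dewasurendra (2026) gives a multiscale version. Our contribution here is the choice of features.

> **Algorithm 1.** Input: features $\phi_f:Y_t\to[0,1]$ and a prior $\pi$ on the indices $f$. Set $v=\pi$. In each round:
> 1. Propose a maximizer $y_t$ of $\hat U(y)=\sum_f v_f\phi_f(y)$.
> 2. Set $v_f\leftarrow v_f\big(1+\tfrac12(\phi_f(y'_t)-\phi_f(y_t))\big)$ for every $f$.

Suppose first that $D\le d$. For $j=0,\dots,h$, let $n_j=2^jD$ and $q_j=2^{-j/2}$. A *sketch* $f$ consists of maps
$$f_j:[d]\to\mathbb Z_{2n_j+1}\cup\{*\},\qquad j=0,\dots,h.$$
Under $\pi$ all entries are independent. Each $f_j(a)$ is a uniform residue with probability $q_j$ and is $*$ otherwise. Finer levels thus describe fewer items.

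The sketch *rejects* $y$ if, for some level $j$ and some exchange $e_a-e_b$ feasible at $y$, both $f_j(a)$ and $f_j(b)$ are residues and
$$f_j(a)-f_j(b)\in\{1,\dots,n_j\}\pmod{2n_j+1}.$$
We set $\phi_f(y)=0$ if $f$ rejects $y$, and $\phi_f(y)=1$ otherwise. Each feature is a partial test of local optimality.

If $D>d$, we instead use the $d!$ orders of the items with a uniform prior. An order rejects $y$ if some feasible exchange is an improvement according to that order.

**Cost-Sensitive Matrix Winnow (CSMAT).** This learner is for matroids. It maintains a Hermitian $d\times d$ matrix $\Theta$, initially zero, and $W=e^\Theta$. Let $E_{ab}$ denote the matrix units, and put
$$A_{ab}=\mathrm i(E_{ab}-E_{ba}),\qquad g=96h^2,\qquad\lambda=\frac1{8gh}.$$
The score for preferring $a$ to $b$ is
$$s_W(a,b)=h\operatorname{Im}W_{ab}=\tfrac h2\operatorname{tr}(A_{ab}W).$$
The *confidence graph* $G$ has an arc $a\to b$ whenever $s_W(a,b)\ge1-1/g$. This arc is *backward* in an order that puts $b$ before $a$. We write $\operatorname{gr}(\sigma)$ for the base found by the greedy algorithm when it scans the items in order $\sigma$.

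> **Algorithm 2.** In each round:
> 1. Repeat these repairs until neither applies.
>    - If some $W_{aa}>2$, subtract $\frac14E_{aa}$ from $\Theta$.
>    - Otherwise, if $G$ has a directed cycle of length at most $g$, subtract $\lambda A_{ab}$ for each of its arcs $a\to b$.
> 2. Compute orders $\sigma_1,\dots,\sigma_{8h}$ such that each item touches a backward arc in at most $2h$ of them (Lemma 3).
> 3. Let $S$ be the set of items in more than half of the bases $\operatorname{gr}(\sigma_i)$. Propose a base $y_t$ maximizing $|y_t\cap S|$.
> 4. Call $(a,b)$ *revealed* if $a\in y'_t$, $b\notin y'_t$ and $y'_t-a+b$ is a base. Let $M_t$ be a maximal matching among the revealed pairs that are not arcs of $G$. Add $\lambda\sum_{(a,b)\in M_t}A_{ab}$ to $\Theta$.

We will show that $|M_t|\ge C_t/16$. The update therefore grows with the expert's effort, as in the cost-sensitive Perceptron of Goetschalckx, Fern, and Tadepalli. Matrix exponential updates are due to Tsuda, Rätsch, and Warmuth (2005). Hazan, Kale, and Shalev-Shwartz (2012) used them to predict single comparisons.

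**Second-Order Correction (SOC).** This learner, also for matroids, runs CSMAT in the background to get a proposal $\tilde y_t$. It adjusts the proposal with a second-order Perceptron (Cesa-Bianchi, Conconi, and Gentile 2005; see Sakaue et al. 2025 for second-order methods in inverse optimization). Let $K=\lceil86g^2h^2\ln d\rceil$.

SOC grows a forest on the items. In round $t$ it goes through the exchanges feasible at $\tilde y_t$ and adds each one that joins two different trees. Let $\tau_1,\tau_2,\dots$ be the exchanges added so far. By Lemma 1, every difference $x$ of two solutions in $Y_t$ has a unique expansion $x=\sum_i\psi_i(x)\tau_i$. We pad $\psi(x)$ with zeros to length $d-1$. Later additions to the forest do not change it.

The learner starts with $H=I$ and $\mu=0$. Among bases with $\operatorname{dist}(y,\tilde y_t)\le K$, it proposes a maximizer of
$$\langle H^{-1}\mu,\psi(y-\tilde y_t)\rangle-\frac{\operatorname{dist}(y,\tilde y_t)}{2K}.$$
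If $\operatorname{dist}(y'_t,\tilde y_t)\le K$, it sets $\Delta_t=\psi(y'_t-y_t)$, adds $\Delta_t$ to $\mu$, and adds $\Delta_t\Delta_t^\top$ to $H$.

## Cost and Regret Bounds

All bounds in this section are independent of the horizon. The main theorem is proved in Appendix A.

**Theorem 1.** *Under Assumption 1, the following hold for every $T$.*

- *SKETCH, on M-convex sets under Assumption 2:*
$$R_T\le d\,(100+25\ln\min\{D,d\}).$$
- *CSMAT, on matroids:*
$$\textstyle\sum_{t\le T}C_t\le Kd=O(d\log^7d).$$
- *SOC, on matroids under Assumption 2:*
$$R_T\le4d+2d\ln(4K)=O(d\log\log d).$$

*CSMAT and SOC take polynomial time per round, given an independence oracle.*

The next section proves the corresponding lower bounds.

**Theorem 2.** *For $d\ge4$ and every randomized learner, there are instances satisfying Assumption 1 with:*

1. *width at most $D$, unit spread, and $\mathbb ER_T\ge\frac d{16}\lfloor\log_2\min\{2D,d/2\}\rfloor$;*
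2. *matroids, and $\mathbb E\sum_tC_t\ge\frac d4\lfloor\log_2(d/2)\rfloor$;*
3. *matroids, $w^*\in[0,1]^d$, and $\mathbb ER_T=\Omega(d\sqrt{\log d})$.*

The first parts of the two theorems give the minimax regret $\Theta(d\log(2\min\{D,d\}))$.

CSMAT does not need Assumption 2. If $w^*\in[0,1]^d$ then $r_t\le C_t$, so its regret is $O(d\log^7d)$ whatever the rank $m$. Earlier results give $O(d\sqrt m)$ (Sakaue 2026; Gupta et al. 2026) and $O(md\log d)$ (Oki and Sakaue 2026). Parts 2 and 3 of Theorem 2 show that neither the cost nor the regret in this setting can be made linear.

Appendix B treats an expert who makes errors.

## Hard Instances

We prove Theorem 2 with two random instances. In each case, averaging yields a fixed $w^*$ and a fixed sequence of problems.

**Bulk Orders.** Let $L=\lfloor\log_2\min\{2D,d/2\}\rfloor$. Give $2^L-1$ reference items the utilities $i/2^L$ for $0<i<2^L$. Give the remaining items, of which there are at least $d/2$, independent uniform utilities in $[0,1]$.

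Each remaining item $a$ is used in rounds $l=1,\dots,L$. In round $l$, let $I$ be the dyadic interval of length $2^{1-l}$ containing $w^*_a$, and let $b$ be the reference item at its midpoint. Present
$$Y=\{ie_a+(2^{l-1}-i)e_b:\ i=0,\dots,2^{l-1}\}.$$
This set is M-convex, with width at most $D$ and spread at most $1/2$.

Given the history and $Y$, the value $w^*_a$ is uniform on $I$. All proposals therefore have the same expected utility, and the expected regret is
$$2^{l-1}\,\mathbb E(w_a^*-w_b^*)_+=2^{l-1}|I|/8=1/8.$$
There are at least $dL/2$ rounds, which proves part 1.

For part 2, take $L=\lfloor\log_2(d/2)\rfloor$ and present $\{e_a,e_b\}$ instead. Each round then has expected cost $1/2$.

**Majority.** Let $L$ be the largest odd integer with $2^L\le d$. We use $2^L$ of the items, indexed by $x\in\{\pm1\}^L$. For uniform $\zeta\in\{\pm1\}^L$, let
$$w^*_x=\tfrac12\mathbf 1[\langle\zeta,x\rangle>0]+\tfrac12\sum_{l=1}^L2^{-l}\mathbf 1[x_l=\zeta_l].$$
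In round $l=1,\dots,L$, pair the items that differ only in coordinate $l$. A solution takes one item from each pair.

The expert takes the items with $x_l=\zeta_l$, which reveals only $\zeta_l$. Exactly $\binom{L-1}{(L-1)/2}=\Omega(2^L/\sqrt L)$ pairs satisfy $\sum_{i\ne l}\zeta_ix_i=0$, and a wrong choice in such a pair loses at least $1/2$. The bit $\zeta_l$ is independent of the proposal and of which pairs these are, so each of these choices is wrong with probability $1/2$. Summing over the $L$ rounds proves part 3. ∎

## Conclusions

The minimax regret of online inverse optimization is $\Theta(d\log d)$ over M-convex sets and $\Theta(d)$ over matroids, and the width interpolates between the two. The upper bounds rest on the fact that a mistake needing many local repairs supplies many disjoint comparisons.

Several questions remain. We do not know whether regret $O(d)$ on matroids can be achieved in polynomial time, or by a proper learner. The constants and the exponent of the logarithm for CSMAT are large, so its advantage is asymptotic.

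## Appendix A: Proof of Theorem 1

Each proof bounds a potential from above and shows that it grows with the regret or the cost.

**Sketch Winnow.** In Algorithm 1, the total weight changes by $\frac12(\hat U(y'_t)-\hat U(y_t))\le0$, so no weight ever exceeds one. For $\alpha,\beta\in[0,1]$ we have
$$\ln\big(1+\tfrac12(\alpha-\beta)\big)\ge0.4\alpha-0.7\beta,$$
because this holds at the four corners and the left side is concave. Hence every $f$ with $\pi_f>0$ satisfies
$$0.4\sum_t(1-\phi_f(y_t))\le\ln\frac1{\pi_f}+0.7\sum_t(1-\phi_f(y'_t)).\tag{1}$$

If $D>d$, the true order rejects exactly the suboptimal solutions. Since $r_t\le1$, inequality (1) gives $R_T\le2.5\,d\ln d$.

Now let $D\le d$. Fix the whole interaction and draw a random sketch $F$ of $w^*$, independently at each level. At level $j$, draw $\theta_j$ uniformly from $[0,1)$ and *keep* each item independently with probability $q_j$. A kept item gets
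$$F_j(a)=\lfloor n_jw^*_a+\theta_j\rfloor\bmod(2n_j+1),$$
and the other items get $*$. Sampling at rate $k^{-1/2}$ to catch one of $k$ disjoint pairs is a device of Katz and Trevisan (2000).

**Lemma 2.** *$F$ never rejects an optimal solution. It rejects a solution with regret $r$ with probability at least $0.4r$.*

*Proof.* Let $e_a-e_b$ be a feasible exchange. Assumption 2 gives $|w^*_a-w^*_b|\le1$, so the two floors differ by at most $n_j$. Their difference is therefore in $\{1,\dots,n_j\}$ modulo $2n_j+1$ exactly when it is positive. This requires $w^*_a>w^*_b$, which proves the first claim. If the gain $\delta=w^*_a-w^*_b$ is positive, the difference is positive with probability $\min\{1,n_j\delta\}$.

Let $y$ have regret $r\in(0,1]$, and apply Lemma 1 with $z$ optimal. The resulting exchanges form a bipartite multigraph with maximum degree at most $D$ and total gain $r$. By König's edge-colouring theorem, its edges split into $D$ matchings. Take the matching of largest total gain and discard its edges of negative gain. We are left with disjoint exchanges, all feasible at $y$, whose gains $\delta_1\ge\dots\ge\delta_k>0$ sum to at least $r/D$.

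Fix $j$ with $2^j\le k$. Each of the first $2^j$ exchanges has both items kept with probability $2^{-j}$, independently. So at least one is kept with probability at least $1-1/e>0.63$. Since $\theta_j$ is independent of what is kept, level $j$ rejects $y$ with probability
$$p_j\ge0.63\min\{1,2^jD\delta_{2^j}\}.$$
The gains are sorted, so $\sum_j2^j\delta_{2^j}\ge\sum_i\delta_i\ge r/D$. Thus $\sum_jp_j\ge0.63r$. By independence of the levels, the rejection probability is at least $1-e^{-0.63r}\ge0.4r$. ∎

The binary entropy of $q$ is at most $q\ln(e/q)$. We also have $2n_j+1\le3\cdot2^jD$, $\sum_jq_j\le3.42$ and $\sum_jjq_j\le8.25$. Therefore
$$\mathbb E\ln\frac1{\pi_F}\le d\sum_jq_j\Big(1+\ln(3D)+\tfrac32j\ln2\Big)\le d(16+4\ln D).\tag{2}$$
Taking expectations in (1) gives $0.16R_T\le d(16+4\ln D)$, as required.

**Cost-Sensitive Matrix Winnow.** We first construct the orders, using region growing (Leighton and Rao 1999; Seymour 1995).

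**Lemma 3.** *Suppose $G$ has no directed cycle of length at most $g$. In polynomial time one can find $8h$ orders such that each item touches a backward arc in at most $2h$ of them.*

*Proof.* Suppose the items have weights $\omega\ge1$ with total at most $4^h$, and let $\epsilon=1/(12h)$. We build one order recursively, marking some items as we go.

Given a set $V$ with $|V|\ge2$, choose $c\in V$. Let $N_i$ be the set of items reachable from $c$ in at most $i$ steps within $V$. Since $(1+\epsilon)^{24h^2}\ge4^h$, some $0\le i<24h^2$ satisfies
$$\omega(N_{2i+2})\le(1+\epsilon)\,\omega(N_{2i}).$$
Call $N_{2i+1}$ the out-ball and $N_{2i+2}\setminus N_{2i}$ its border. Define an in-ball and its border in the same way, with the arcs reversed.

The two balls share only $c$, since otherwise $G$ would have a cycle of length at most $96h^2$. The smaller ball $V'$ therefore has at most $\lceil|V|/2\rceil$ items. Place $V'$ after $V\setminus V'$ if it is the out-ball, and before otherwise. Mark its border and order both parts recursively.

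Both ends of every backward arc between the two parts lie in the border, whose weight is at most $\epsilon\,\omega(V')$. An item lies in the chosen ball at most $h$ times. So the marked items carry at most $\epsilon h=1/12$ of the total weight.

Start with unit weights and build $8h$ orders, doubling the weights of the marked items after each. The total weight stays at most $d(13/12)^{8h}\le4^h$. In particular, no item is marked in more than $2h$ orders. ∎

**Lemma 4.** $C_t\le16|M_t|$.

*Proof.* At $\operatorname{gr}(\sigma)$, no feasible exchange replaces an item by an earlier one. Together with the exchange axiom, this gives two facts.

(i) *Every item of $y'_t\triangle\operatorname{gr}(\sigma)$ belongs to a revealed pair $(a,b)$ with $b$ before $a$ in $\sigma$.* The axiom puts the item in a pair for which both $y'_t-a+b$ and $\operatorname{gr}(\sigma)+a-b$ are bases. The first shows that the pair is revealed, and the second that $b$ comes before $a$.

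(ii) *If $\sigma'$ arises from $\sigma$ by moving one item $c$, then $|\operatorname{gr}(\sigma)\triangle\operatorname{gr}(\sigma')|\le2$.* The axiom pairs each item of the symmetric difference with one on the other side of it. The two orders rank such a pair differently, so it contains $c$. Hence the side containing $c$ has no other item, and the two sides have equal size.

Let $Z$ be the set of the $2|M_t|$ endpoints of $M_t$. By maximality, every revealed pair that avoids $Z$ is an arc of $G$. Form $\sigma'_i$ from $\sigma_i$ by moving $Z\cap y'_t$ to the front and $Z\setminus y'_t$ to the back. A revealed pair reversed by $\sigma'_i$ must avoid $Z$, so it is a backward arc of $\sigma_i$. By (i), each item lies in $y'_t\triangle\operatorname{gr}(\sigma'_i)$ for at most $2h$ indices $i$.

An item of $S\triangle y'_t$ lies in $y'_t\triangle\operatorname{gr}(\sigma_i)$ for at least $4h$ indices. It therefore lies in $\operatorname{gr}(\sigma_i)\triangle\operatorname{gr}(\sigma'_i)$ for at least $2h$ indices. By (ii), each of these $8h$ sets has at most $4|M_t|$ items. Thus $|S\triangle y'_t|\le16|M_t|$.

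Finally, $y_t$ is a base nearest to $S$, so
$$C_t\le\tfrac12\big(|y_t\triangle S|+|S\triangle y'_t|\big)\le|S\triangle y'_t|.\qquad∎$$

We now represent the true order by a matrix. Label the items by distinct $h$-bit strings that increase with $w^*$. For each string $p$ of length less than $h$, define $v_p\in\mathbb C^d$ to be $\mathrm i$ on labels starting with $p1$, to be $1$ on labels starting with $p0$, and to be $0$ elsewhere. Let
$$Q=\frac1h\sum_pv_pv_p^*.$$
Then $Q$ is positive semidefinite with unit diagonal. Only the longest common prefix of two labels contributes to $\operatorname{Im}Q_{ab}$, so $s_Q(a,b)=\operatorname{sign}(w^*_a-w^*_b)$.

Our potential is $\Psi=\operatorname{tr}(Q\Theta)-\operatorname{tr}e^\Theta$, which starts at $-d$. If $x$ is the largest eigenvalue of $\Theta$, then $\Psi\le dx-e^x\le d\ln d-d$. So $\Psi$ can rise by at most $d\ln d$ in total.

The Golden–Thompson inequality states that $\operatorname{tr}e^{X+X'}\le\operatorname{tr}(e^Xe^{X'})$ for Hermitian $X,X'$. We combine it with $e^x\le1+x+x^2$ for $|x|\le1$. If $A$ is Hermitian and $\|\eta A\|\le1$, adding $\eta A$ to $\Theta$ then raises $\Psi$ by at least
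$$\eta\operatorname{tr}(A(Q-W))-\eta^2\operatorname{tr}(A^2W).\tag{3}$$
There are three kinds of update. In the last two, every diagonal entry of $W$ is at most 2.

*Diagonal repair.* Here (3) equals $\frac14(W_{aa}-1)-\frac1{16}W_{aa}\ge\frac18$.

*Cycle repair.* On a cycle of length $\ell\le g$, the scores $s_W$ sum to at least $\ell-1$. The true order contradicts at least one arc, so the scores $s_Q$ sum to at most $\ell-2$. Thus $A=-\sum A_{ab}$ satisfies $\operatorname{tr}(A(Q-W))\ge2/h$. This matrix has norm at most 2 and is supported on $\ell$ items, so $\operatorname{tr}(A^2W)\le8g$. The gain is at least
$$\frac{2\lambda}h-8g\lambda^2=\frac1{8gh^2}.$$

*Matching update.* Let $A=\sum_{(a,b)\in M_t}A_{ab}$. Because the pairs are disjoint, $A^2$ is the coordinate projection onto their endpoints, and $\operatorname{tr}(A^2W)\le4|M_t|$. (Kerenidis and de Wolf (2004) exploit matchings in a similar way.) Every pair in $M_t$ has $s_W<1-1/g$, and has $s_Q=1$ by Assumption 1. The gain is at least
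$$\Big(\frac{2\lambda}{gh}-4\lambda^2\Big)|M_t|=\frac{3|M_t|}{16g^2h^2}.$$

All gains are nonnegative, so $\sum_t|M_t|\le\frac{16}3g^2h^2d\ln d$. Lemma 4 now gives $\sum_tC_t\le Kd$.

The same estimates bound the total number of repairs and nonzero updates, and hence $\|\Theta\|$, by a polynomial in $d$. They all have slack, so computing $W$ to inverse-polynomial accuracy affects only constants. The remaining steps are graph searches and greedy computations.

**Second-Order Correction.** Let $c_t=\operatorname{dist}(y'_t,\tilde y_t)$, so that $\sum_tc_t\le Kd$. At most $d$ rounds have $c_t>K$, and they contribute at most $d$ to the regret. From now on, sums run over the other rounds. Put $\bar C=\sum_tC_t$ and $\Phi=\mu^\top H^{-1}\mu$.

Before an update, let $u=\langle H^{-1}\mu,\Delta_t\rangle$ and $s=\Delta_t^\top H^{-1}\Delta_t$. Since $y'_t$ was a candidate proposal,
$$u\le\bar u:=\frac{c_t-\operatorname{dist}(y_t,\tilde y_t)}{2K}.$$
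We have $|\bar u|\le\frac12$, and the triangle inequality gives $2\bar u\le(2c_t-C_t)/K$. By the Sherman–Morrison formula, $\Phi$ increases by
$$\frac{2u+s-u^2}{1+s}\le2\bar u+\frac{s(1-2\bar u)}{1+s}\le\frac{2c_t-C_t}K+2\ln(1+s).$$
The update multiplies $\det H$ by $1+s$, so at the end
$$\Phi\le2d-\bar C/K+2\ln\det H.\tag{4}$$

Complete the final forest to a spanning tree. Let $P$ be the matrix with columns $\tau_1,\dots,\tau_{d-1}$ and its last row deleted. As a reduced incidence matrix of a tree, it has determinant $\pm1$. The vector $P\Delta_t$ is $y'_t-y_t$ without its last coordinate, so $\|P\Delta_t\|^2\le2C_t$. Hence $\operatorname{tr}(PHP^\top)\le2(d-1)+2\bar C$.

The AM–GM inequality and $\ln x\le\ln(4K)+\frac x{4K}-1$ now give
$$\ln\det H\le(d-1)\ln\Big(2+\frac{2\bar C}{d-1}\Big)\le d\ln(4K)+\frac{\bar C}{2K}.$$
Substituting into (4), the cost terms cancel and $\Phi\le2d+2d\ln(4K)$.

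For the lower bound, let $z_i=\langle w^*,\tau_i\rangle$ for the edges added by the learner, and $z_i=0$ for the others. Assumption 2 gives $\|z\|^2\le d$, and $\langle z,\Delta_t\rangle=r_t\in[0,1]$. Hence
$$\Phi\ge2\langle\mu,z\rangle-z^\top Hz=\sum_t(2r_t-r_t^2)-\|z\|^2\ge\sum_tr_t-d.$$
Adding the omitted rounds gives $R_T\le4d+2d\ln(4K)$.

The proposal maximizes a linear function over the bases with at most $K$ items outside $\tilde y_t$. This is a weighted matroid intersection problem, solvable in polynomial time (Schrijver 2003). ∎

## Appendix B: Bounds for Noisy Data

We now drop Assumption 1 and let $\xi_t=\max_{y\in Y_t}U(y)-U(y'_t)$. Regret is still measured against the optimum, so it also bounds the regret against the expert's actual choices. Neither learner below needs to know the amount of noise.

**Theorem 3.** *Suppose Assumption 2 holds.*

1. *If $\xi_t>0$ in at most $B$ rounds, SKETCH has*
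$$R_T\le d(100+25\ln\min\{D,d\})+5B.$$
*This is optimal up to a constant factor.*
2. *Let $L=\lceil\log_2(d^2D)\rceil$. With suitable features, Algorithm 1 has*
$$R_T\le7.5\,d\ln\big(d(L+2)\big)+3.5\sum_t\xi_t.$$

The second bound is independent of $T$, and it is $O(d\log d+\sum_t\xi_t)$ whenever $\log D$ is polynomial in $d$.

*Proof.* **Corrupted rounds.** The sketch $F$ rejects at most $B$ of the expert's solutions, and so does the true order. Inequalities (1) and (2) and Lemma 2 give the upper bound.

For the lower bound, assign the utilities 0 and 1 to two items at random. Offer a choice between them for $B$ rounds, and let the expert always return the first. Every learner has expected regret $B/2$. Together with Theorem 2, this proves optimality.

**Total suboptimality.** Index the features by the vectors $u=\sum_{i<d}\gamma_i\mathbf 1_{S_i}$, where $S_i$ consists of the first $i$ items of some order and $\gamma_i\in\{0,2^{-L},\dots,\frac12,1\}$. There are at most $(d(L+2))^d$ of them, and we use the uniform prior. Let $\operatorname{reg}_u(y)$ be the regret of $y$ under the utility vector $u$, and put
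$$\phi_u(y)=1-\min\{1,\operatorname{reg}_u(y)/3\}.$$

Take the true order, best item first, and let $\delta_i$ be the gap between its $i$-th and $(i+1)$-th utilities. By Lemma 1, all solutions in $Y_t$ have the same coordinate sum. By the same lemma, the best solution maximizes every $\langle\mathbf 1_{S_i},y\rangle$ and the worst minimizes every one. So for vectors $u$ built on this order,
$$\operatorname{reg}_u=\sum_i\gamma_i\operatorname{reg}_{\mathbf 1_{S_i}},\qquad\operatorname{reg}_{w^*}=\sum_i\delta_i\operatorname{reg}_{\mathbf 1_{S_i}}\le1.$$
Each $\operatorname{reg}_{\mathbf 1_{S_i}}$ takes integer values in $[0,dD]$, and therefore vanishes identically if $\delta_i>1$.

Choose $u$ at random as follows.

- If $\delta_i>1$, set $\gamma_i=0$.
- If $2^{-L}\le\delta_i\le1$, let $\gamma_i$ be $\delta_i$ rounded up to a power of two.
- If $\delta_i<2^{-L}$, set $\gamma_i=2^{-L}$ with probability $2^L\delta_i$, and $\gamma_i=0$ otherwise.

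Then $\operatorname{reg}_u\le2+d^2D2^{-L}\le3$ always, and $\operatorname{reg}_{w^*}\le\mathbb E\operatorname{reg}_u\le2\operatorname{reg}_{w^*}$. Taking expectations in (1) gives
$$\frac{0.4}3R_T\le d\ln\big(d(L+2)\big)+\frac{1.4}3\sum_t\xi_t.\qquad∎$$

## References

Bärmann, A.; Pokutta, S.; and Schneider, O. 2017. Emulating the expert: Inverse optimization through online learning. *ICML*.

Cai, Y., et al. 2026. Efficient online inverse optimization with $O(d)$ regret. arXiv:2609.13440.

Cesa-Bianchi, N.; Conconi, A.; and Gentile, C. 2005. A second-order Perceptron algorithm. *SIAM Journal on Computing*.

Dewasurendra, P. 2026. Multiscale reward hedging from correct demonstrations. Preprint.

Goetschalckx, R.; Fern, A.; and Tadepalli, P. 2014. Coactive learning for locally optimal problem solving. *AAAI*.

Gollapudi, S., et al. 2021. Contextual recommendations and low-regret cutting-plane algorithms. *NeurIPS*.

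Gupta, A., et al. 2026. Optimal and efficient online inverse optimization. arXiv:2610.08735.

Hazan, E.; Kale, S.; and Shalev-Shwartz, S. 2012. Near-optimal algorithms for online matrix prediction. *COLT*.

Joshi, N., et al. 2025. Learning to answer from correct demonstrations. Preprint.

Katz, J., and Trevisan, L. 2000. On the efficiency of local decoding procedures for error-correcting codes. *STOC*.

Kerenidis, I., and de Wolf, R. 2004. Exponential lower bound for 2-query locally decodable codes via a quantum argument. *JCSS*.

Leighton, T., and Rao, S. 1999. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *JACM*.

Littlestone, N. 1988. Learning quickly when irrelevant attributes abound. *Machine Learning*.

Murota, K. 2003. *Discrete Convex Analysis*. SIAM.

Oki, T., and Sakaue, S. 2026. Finite and corruption-robust regret bounds in online inverse linear optimization under M-convex action sets. arXiv:2602.01682.

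Sakaue, S. 2026. Tight regret bound for online inverse linear optimization via multiscale matrix weights. arXiv:2609.26978.

Sakaue, S.; Tsuchiya, T.; Bao, H.; and Oki, T. 2025. Online inverse linear optimization: Efficient logarithmic-regret algorithm, robustness to suboptimality, and lower bound. *NeurIPS*.

Schrijver, A. 2003. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer.

Seymour, P. 1995. Packing directed circuits fractionally. *Combinatorica*.

Shivaswamy, P., and Joachims, T. 2012. Online structured prediction via coactive learning. *ICML*.

Tsuda, K.; Rätsch, G.; and Warmuth, M. 2005. Matrix exponentiated gradient updates for on-line learning and Bregman projection. *JMLR*.
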